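# On the Price of Stability in Multiscale Value Function Approximation for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhu combine temporal difference (TD) learning with wavelet trees and obtain an approximation rate that does not depend on the refinable basis. We determine how accurate such a scheme can be if TD, with uniformly sampled states, must converge in every environment. Let $H$ be the effective horizon and $s>1$ the smoothness of the value function on $[0,1)^d$. With $n$ stable features, the optimal error is of order $n^{-1/d}\min\{1,Hn^{-1/d}\}^{s-1}$, so tile coding is optimal until $n$ reaches the order $H^d$. Refinability costs an additional logarithmic factor. For large $n$, the optimal error of a stable wavelet system is of order $(H\log H)^{s-1}n^{-s/d}$, even with adaptive basis selection. We attain this bound with new multiwavelets of arbitrary order that are stable on every tree.

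## 1 Introduction

Value-based reinforcement learning needs features that represent the value function accurately and on which learning converges. Piecewise constant features, as in adaptive tile coding (ATC) [18], have the second property in every environment [8, 16]. However, they are only first-order accurate.

Li and Zhu [12] generalized ATC to arbitrary refinable functions. Their generalized multiscale approximation (GMSA) runs TD($\lambda$) on a growing wavelet tree; see [3] for a later variant. Using tree approximation [4], they prove the rate $N^{-s/d}$ with $N$ tree nodes, and conclude that the regularity of the basis plays no role.

Their theorem concerns the expansion of a known function, with smoothness measured by the coefficients in the chosen basis. On classical smoothness classes with $s>1$, the Haar system must be replaced by a system of higher order. Moreover, the expansion is orthogonal for Lebesgue measure. The corresponding TD method samples states uniformly, which is in general off-policy and can diverge [2]. We ask how much of the rate survives when convergence is required.

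Call features *stable* if this TD method converges in every environment. We obtain the last two rows of the following table, with matching upper and lower bounds.

| Features | Optimal worst-case error for large $n$ |
|---|---|
| unrestricted (classical) | $n^{-s/d}$ |
| stable (Theorem 1) | $H^{s-1}n^{-s/d}$ |
| stable and refinable, adaptively selected (Theorems 2 and 3) | $(H\log H)^{s-1}n^{-s/d}$ |

We also show that a stable system that reproduces linear functions, with $r$ scaling functions of support diameter $\kappa$, must satisfy $r\kappa^d\ge c(H\log H)^d$. This is sharp. In particular, every fixed compactly supported orthonormal system of order at least two becomes unstable for long horizons.

The closest earlier result is due to Hutter, Yang-Zhao and Majeed [10]. They tie uniqueness of TD solutions, for discounts near one, to features having flat extrema, but do not derive approximation rates. Ghosh and Bellemare [7] and Perdomo et al. [14] study stability in a given environment. Maran and Szepesvári [13] reduce the Lebesgue constant of polynomial regression to $O(1)$ by adding features and shrinking their coefficients. Stability requires the much smaller value $1+O(1/H)$. In wavelet theory, Han [9] showed that two vanishing moments force a Gibbs phenomenon under mild conditions. Our bounds give the sharp order of the excess of the Lebesgue constant over one.

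Section 2 fixes the setting. Section 3 proves the lower bounds, and Section 4 gives the constructions. Section 5 discusses their scope, and Section 6 concludes.

## 2 Preliminaries

Fix $d\ge1$, $s>1$ and $0<q\le\infty$. Positive constants $c,C$ may depend on these parameters, and in Section 4 on the polynomial order. They never depend on the horizon or the features.

### 2.1 Markov Decision Process

Let $S=[0,1)^d$. A decision process under a fixed policy is described by a bounded reward $R$ and a sub-Markov kernel $P$ on $S$. Missing mass is the probability that the episode ends. For $\gamma\in(0,1)$, the value function is $V=(I-\gamma P)^{-1}R$. For $\lambda\in[0,1)$, the TD($\lambda$) operator [17] is

$$T_\lambda v=V+P_\lambda(v-V),\qquad P_\lambda=(1-\lambda)\sum_{k\ge0}\lambda^k(\gamma P)^{k+1}.$$

We have $\|P_\lambda\|_{\infty\to\infty}\le\beta:=\gamma(1-\lambda)/(1-\gamma\lambda)$. Put

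$$H=\frac1{1-\beta}=\frac{1-\gamma\lambda}{1-\gamma},\qquad \varepsilon=\frac1{H-1}.$$

We assume $H\ge2$, so that $1/H\le\varepsilon\le2/H\le1$.

### 2.2 Value Function Approximation

A *feature space* $X$ is the span of finitely many bounded Borel functions $\phi_i$ that are orthonormal in $L_2(S)$. We always require $1\in X$. The orthogonal projection $\Pi$ onto $X$ has the symmetric kernel $K(x,y)=K_x(y)=\sum_i\phi_i(x)\phi_i(y)$, and

$$\int K_x=1,\qquad \int K(x,y)K_y\,dy=K_x,\qquad \iint K^2=\dim X.$$

Write $K=K^+-K^-$ for its positive and negative parts.

With uniformly sampled starting states, the mean dynamics of TD($\lambda$) are $\dot v=\Pi T_\lambda v-v$.

**Definition 1.** The space $X$ is *stable* if, for every $P$, all eigenvalues of $I-\Pi P_\lambda$ on $X$ have positive real part. The limit of the mean dynamics is then denoted by $V_X$.

The following lemma is a version of familiar maximum-norm arguments [8, 10, 16].

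**Lemma 1.** *(a) If $X$ is stable, then*

$$\int K^-(x,y)\,dy\le\varepsilon\quad\text{for all }x. \tag{1}$$

*(b) If $\|\Pi\|_{\infty\to\infty}\le1+1/(2H)$, then $X$ is stable and $\|V-V_X\|_\infty\le2H\|V-\Pi V\|_\infty$.*

*Proof.* (a) Fix $x_0$ and let $g=\mathbf 1\{K_{x_0}>0\}$. Since $K(x_0,x_0)=\|K_{x_0}\|_2^2>0$, we have $g(x_0)=1$. Consider the deterministic process that jumps to $x_0$ where $g=1$ and terminates elsewhere. Then $Pv=v(x_0)g$, so $P^2=P$ and $P_\lambda=\beta P$. Thus $\Pi g$ is an eigenvector of $\Pi P_\lambda$ with eigenvalue $\beta(1+\int K_{x_0}^-)$. This must be less than one.

(b) We have $\|\Pi P_\lambda\|_{\infty\to\infty}\le1-1/(2H)$. This gives stability, and the error bound follows from

$$V-V_X=V-\Pi V+\Pi P_\lambda(V-V_X). \tag{2}$$

∎

Let $\mathcal U$ be the unit ball of the classical Besov space $B^s_q(L_2(S))$, and set

$$E(X)=\sup_{f\in\mathcal U}\|f-\Pi f\|_2 .$$

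### 2.3 Multiresolution Analysis

A *wavelet system of multiplicity $r$* is generated by bounded, compactly supported functions $\varphi_1,\dots,\varphi_r$ on $\mathbb R^d$. They form a refinable vector, and their integer shifts are orthonormal and reproduce constants.

The periodizations of $2^{jd/2}\varphi_i(2^j\cdot-k)$ span nested feature spaces $V_j$ of dimension $r2^{jd}$. Let $\mathcal D_j$ be the set of half-open dyadic cubes of side $2^{-j}$ in $S$. The wavelets give an orthogonal decomposition

$$V_{j+1}=V_j\oplus\bigoplus_{I\in\mathcal D_j}W_I,$$

where the spaces $W_I$ of one level are translates of each other modulo one and have dimension $(2^d-1)r$.

For a finite set $\Lambda$ of dyadic cubes, put

$$V_\Lambda=V_0\oplus\bigoplus_{I\in\Lambda}W_I,\qquad \sigma_n(f)=\inf_{\dim V_\Lambda\le n}\operatorname{dist}_{L_2}(f,V_\Lambda).$$

GMSA selects a *proper tree* $\Lambda$, meaning one that is closed under taking parents. Hence $\sigma_n$ bounds its error from below, whatever the refinement rule.

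## 3 Lower Bounds for Multiscale Approximation

In this section, distances are measured on the torus, and $x-y$ denotes a shortest representative modulo $\mathbb Z^d$. Stability is used only through (1). Under (1), $\|K_x\|_1\le3$, and the symmetric measure

$$\mathsf W(dx,dy)=K^+(x,y)\,dx\,dy$$

has marginal densities between 1 and 2. Write $\rho(x,y)=\|K_x-K_y\|_1$.

### 3.1 Structure of Stable Features

We first show that stable features barely distinguish the states that they average together. The underlying principle is known. Positive projections of this kind are conditional expectations [6], and approximate structure theorems were proved by Zippin [19] and, with a dimension-free linear error, by Kitaev [11]. We need a weighted version and prove it directly.

**Lemma 2.** *Assume (1). For $u\in X$ and $t\in\mathbb R$,*

$$\iint K^+(x,y)\,(u(x)-t)_+\,\mathbf 1\{u(y)\le t\}\,dx\,dy\le2\varepsilon\|u\|_1.$$

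*Proof.* Let $A=\{u>t\}$. The integral of $K(x,y)(u(x)-u(y))$ vanishes over $A\times S$ because $\Pi u=u$. It vanishes over $A\times A$ by antisymmetry. Therefore

$$\iint_{A\times A^c}K^+(x,y)(u(x)-u(y))=\iint_{A\times A^c}K^-(x,y)(u(x)-u(y))\le2\varepsilon\|u\|_1.$$

On $A\times A^c$ we have $u(x)-u(y)\ge u(x)-t$. ∎

**Lemma 3.** *For each $\delta\in(0,1)$ there is $L=L(\delta)$ such that, under (1), every bounded $G\ge0$ satisfies*

$$\mathsf W\Big\{(x,x'):\int|K_x-K_{x'}|\,G>L\varepsilon\|G\|_1\Big\}\le\delta.$$

*Proof.* Let $\alpha=\delta/37$ and $\theta=120\varepsilon/\alpha^2$. The first three steps prove

$$\mathsf W\{\rho>2\theta\}\le21\alpha. \tag{3}$$

Since $\rho\le6$, we may assume $\theta<6$ in these steps.

*Step 1: most pairs of rows have a common part.* Choose $t_z>0$ so that $\nu_z=\min\{K_z^+,t_z\}$ has integral $\alpha$. Put

$$f_z=K_z^+-\nu_z=(K_z-t_z)_+,\qquad \mu(x,z)=\int_{\{K_z\le t_z\}}K_x^+.$$

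Lemma 2 with $u=K_z$ gives $\int f_z(x)\mu(x,z)\,dx\le6\varepsilon$. Since $K_z^+=f_z+\nu_z$, Markov's inequality yields $\mathsf W\{\mu>6\varepsilon/\alpha\}\le2\alpha$.

If $t_x\le t_z$, then $\nu_x\le\nu_z$ on $\{K_z>t_z\}$. The two functions have equal integrals, so

$$\|\nu_x-\nu_z\|_1=2\int(\nu_x-\nu_z)_+\le2\mu(x,z).$$

By symmetry, the set $\Gamma=\{(x,z):\|\nu_x-\nu_z\|_1\le12\varepsilon/\alpha\}$ satisfies $\mathsf W(\Gamma^c)\le4\alpha$.

*Step 2: a common part forces contraction.* Fix $z$ and set

$$\bar K=\Pi\nu_z/\alpha,\qquad \Delta(x)=\|K_x-\bar K\|_1\le6,\qquad b=(\Delta-\theta)_+.$$

The identity $K_x-\bar K=\int K_x(y)(K_y-\bar K)\,dy$ gives

$$\Delta(x)\le\int K_x^+b+(1+\varepsilon)\theta+6\varepsilon\le\Pi b(x)+\theta+18\varepsilon.$$

Also $\Pi b\ge-6\varepsilon$. Hence $h=\Pi b-b+18\varepsilon$ satisfies $0\le h\le30$. Since $\Pi h=18\varepsilon$, we obtain $\int K_z^+h\le48\varepsilon$.

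Now let $(x,z)\in\Gamma$. Because $\int\nu_z(y)(K_y-\bar K)\,dy=0$, the weight $K_x$ in the identity above may be replaced by

$$K_x-\nu_z=f_x-K_x^-+(\nu_x-\nu_z).$$

Here $0\le f_x\le K_x^+$ and $\int f_x\le1+\varepsilon-\alpha$. The same estimate now gives

$$\Delta(x)\le\Pi b(x)+\theta+18\varepsilon-\alpha\theta+72\varepsilon/\alpha.$$

If also $\Delta(x)>\theta$, it follows that $h(x)\ge48\varepsilon/\alpha$. Such points $x$ therefore have $K_z^+$-mass at most $\alpha$. Writing $A_z=\{\Delta>\theta\}$ and using Step 1,

$$\iint K^+(z,x)\mathbf 1_{A_z}(x)\,dx\,dz\le5\alpha.$$

*Step 3: passing to pairs.* If $\rho(x,x')>2\theta$, then for every $z$ at least one of $x,x'$ lies in $A_z$. Idempotence gives

$$K^+(x,x')\le\int K^+(x,z)K^+(z,x')\,dz+\int K^-(x,z)K^-(z,x')\,dz.$$

Thus $\mathsf W\{\rho>2\theta\}\le20\alpha+\varepsilon^2$. Since $\theta<6$ implies $\varepsilon^2\le\alpha$, this proves (3).

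*Step 4: weights.* Normalize $\|G\|_1=1$. Let $u=\Pi G$, $t=1/\alpha$ and $G'(y)=\int K_y^-G$. Then $\|u\|_1\le3$, $\|G'\|_1\le\varepsilon$ and $\int|K_y|G=u(y)+2G'(y)$. By idempotence,

$$\int|K_x-K_{x'}|G\le\int|K_x-K_{x'}|(u+2G')\le t\rho(x,x')+Z(x)+Z(x'),$$

where $Z(x)=\int|K_x|\big((u-t)_++2G'\big)$. Lemma 2 and (1) give

$$\int_{\{u\le t\}}Z\le6\varepsilon+3\varepsilon+6\varepsilon=15\varepsilon.$$

Since $|\{u>t\}|\le3\alpha$, we have $Z\le15\varepsilon/\alpha$ outside a set of measure $4\alpha$. Pairs with an entry in this set have $\mathsf W$-measure at most $16\alpha$. Together with (3), this proves the lemma with $L=240/\alpha^3+30/\alpha$. ∎

### 3.2 Accumulation Across Scales

By Lemma 3, two typical rows of $K$ differ by $O(\varepsilon)$ in $L_1$. We next show that each finer level that resolves slopes uses up a separate part of this difference. This is the source of the logarithm.

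Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ with $\zeta=1$ on $|u|\le1$ and $\zeta=0$ on $|u|\ge2$. Let $\eta(u)=u\zeta(u)$. For $\omega\ge5$, the localized linear function $\eta_{\omega,z}(y)=\eta(\omega(y-z))$ is smooth on the torus. Define the *defect* and the *spread* of $X$ by

$$\operatorname{def}(X,\omega)=\int\sup_{|z-x|\le1/(2\omega)}\big|(I-\Pi)\eta_{\omega,z}(x)\big|\,dx,$$

$$\operatorname{spr}(X,\omega)=\iint|K(x,y)|\min\{1,\omega|x-y|\}\,dx\,dy.$$

**Lemma 4.** *There are $c_0,C_0>0$, depending only on $d$, with the following property. Let $X_0,\dots,X_J$ be feature spaces satisfying (1) with $\varepsilon\le c_0$, and let $X_0\subset X_k$ for all $k$. Let $\omega_1\ge5$, $\omega_{k+1}\ge2\omega_k$ and $\tau>0$. Suppose that, for $1\le k\le J$,*

$$\omega_k(\dim X_k)^{-1/d}\ge\tau,\qquad \operatorname{def}(X_k,\omega_k)\le c_0\tau,\qquad \operatorname{spr}(X_0,\omega_J)\le c_0/J.$$

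*Then $J\tau\le C_0\varepsilon$.*

*Proof.* We may assume $J\tau>\varepsilon$. Write $\Pi_k,K_k,\mathsf W_k,\rho_k$ for the objects belonging to $X_k$. Let $L=L(1/50)$, $c_1=1/800$, and

$$G(y)=\int|K_0(y,y')|\min\{1,\omega_J|y-y'|\}\,dy',\qquad\text{so that }\|G\|_1\le c_0/J.$$

Fix $k\ge1$. Let $\mathsf M$ be the measure on triples $(x,x',z)$ with density $K_k^+(x,x')K_0^+(x,z)$. Its total mass is at least one, and its $(x,x')$ marginal is at most $2\mathsf W_k$. Its $(x,z)$ marginal is at most $2\mathsf W_0$. Since $\Pi_k\Pi_0=\Pi_0$, its $(x',z)$ marginal is at most $\mathsf W_0$ plus a measure of mass $4\varepsilon$. Thus, for every measurable $F\subset S^2$,

$$\mathsf M\{(x,z)\in F\text{ or }(x',z)\in F\}\le3\mathsf W_0(F)+4\varepsilon. \tag{4}$$

For small $c_0$, each of the following conditions fails on a set of $\mathsf M$-measure at most $1/10$.

1. $|x-x'|\ge c_1(\dim X_k)^{-1/d}$. By Cauchy–Schwarz and $\iint K_k^2=\dim X_k$, the exceptional measure is at most $2(2c_1)^{d/2}$.
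2. $|x-z|,|x'-z|\le1/(2\omega_k)$. By the spread bound and (4), the exceptional measure is at most $10c_0$.
3. The integrand of $\operatorname{def}(X_k,\omega_k)$ is at most $c_1\tau/8$ at both $x$ and $x'$. By Markov's inequality, the exceptional measure is at most $64c_0/c_1$.
4. $\int|K_k(x,y)-K_k(x',y)|G(y)\,dy\le L\varepsilon c_0/J$. This follows from Lemma 3.
5. $\rho_0(x,z),\rho_0(x',z)\le L\varepsilon$. This follows from Lemma 3 with constant weight, and (4).

Take a triple satisfying all five conditions, and let $f=\eta_{\omega_k,z}$. Conditions 1 and 2 give $|f(x)-f(x')|=\omega_k|x-x'|\ge c_1\tau$. By condition 3,

$$|\Pi_kf(x)-\Pi_kf(x')|\ge\tfrac34c_1\tau.$$

Since $|f(y)-f(y')|\le C\min\{1,\omega_J|y-y'|\}$, we have $|f-\Pi_0f|\le CG$ everywhere. By condition 4, the values of $\Pi_kf-\Pi_0f=\Pi_k(f-\Pi_0f)$ at $x$ and $x'$ differ by at most $CL\varepsilon c_0/J\le CLc_0\tau$. For small $c_0$ we conclude that

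$$|\Pi_0f(x)-\Pi_0f(x')|\ge\tfrac12c_1\tau.$$

The left side is at most $a_k(x,z)+a_k(x',z)$, where

$$a_k(x,z)=\int|K_0(x,y)-K_0(z,y)|\,|\eta_{\omega_k,z}(y)|\,dy.$$

Hence $(x,z)$ or $(x',z)$ belongs to $F_k=\{a_k\ge c_1\tau/4,\ \rho_0\le L\varepsilon\}$. The triples considered have measure at least $1/2$, so (4) gives $\mathsf W_0(F_k)\ge1/10$.

Finally, the frequencies grow geometrically, so for every $u$,

$$\sum_k|\eta(\omega_ku)|\le\sum_{k:\ \omega_k|u|\le2}\omega_k|u|\le4.$$

Therefore $\sum_ka_k\le4\rho_0$, and $(c_1\tau/4)\sum_k\mathbf 1_{F_k}\le4L\varepsilon$ everywhere. Integrating against $\mathsf W_0$ gives $c_1J\tau/40\le8L\varepsilon$. ∎

### 3.3 Convergence Rate of Stable Approximation

Our hard functions are plane waves $e_\xi(x)=e^{2\pi i\xi\cdot x}$. Define

$$w(X)=\sup_{0\ne\xi\in\mathbb Z^d}|\xi|^{-s}\|(I-\Pi)e_\xi\|_2.$$

**Lemma 5.** *If $\dim X\le n$, then $cn^{-s/d}\le w(X)\le CE(X)$. If (1) holds and $\omega\ge5$, then*

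$$\operatorname{def}(X,\omega)\le Cw(X)\omega^s,\qquad \operatorname{spr}(X,\omega)^2\le C\big(w(X)\omega^s+\varepsilon\big).$$

*Proof.* The real and imaginary parts of $e_\xi$ have Besov norm at most $C|\xi|^s$, so $w\le CE$. By Parseval's identity, $\sum_\xi\|\Pi e_\xi\|_2^2\le n$. Among $2n$ nonzero frequencies of length at most $Cn^{1/d}$, one therefore has $\|\Pi e_\xi\|_2^2\le1/2$. This gives $w\ge cn^{-s/d}$.

Let $\chi$ be smooth and supported in $|u|\le2$, and put $\chi_{\omega,z}=\chi(\omega(\cdot-z))$. Its Fourier coefficients have modulus $\omega^{-d}|\hat\chi(\xi/\omega)|$, independently of $z$. Hence

$$\Big\|\sup_z|(I-\Pi)\chi_{\omega,z}|\Big\|_2\le w(X)\sum_{\xi\ne0}|\xi|^s\omega^{-d}|\hat\chi(\xi/\omega)|\le C_\chi w(X)\omega^s. \tag{5}$$

Taking $\chi=\eta$ bounds the defect. Next take $\chi(u)=e^{-|u|^2}\zeta(u)$, for which $\frac12\min\{1,|u|^2\}\le1-\chi(u)\le1$. We have

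$$(I-\Pi)\chi_{\omega,x}(x)=\int K(x,y)\big(1-\chi(\omega(y-x))\big)\,dy.$$

Using (5) and $|K|=K+2K^-$, we get $\iint|K|\min\{1,\omega|x-y|\}^2\le C(w(X)\omega^s+\varepsilon)$. Cauchy–Schwarz finishes the proof. ∎

**Theorem 1.** *For all $n\ge1$ and $H\ge2$,*

$$\inf\{E(X):X\text{ stable},\ \dim X\le n\}\asymp n^{-1/d}\min\{1,Hn^{-1/d}\}^{s-1}.$$

*Proof.* The upper bound is proved in Section 4.1. For bounded $H$, the lower bound follows from Lemma 5, so let $H$ be large.

Apply Lemma 4 with $J=1$, $X_0=X_1=X$, $\omega=\max\{5,2C_0\varepsilon n^{1/d}\}$ and $\tau=\omega n^{-1/d}$. Its conclusion fails, so either the defect exceeds $c_0\tau$ or the spread exceeds $c_0$. Since $\tau\le C$ and $\varepsilon$ is small, Lemma 5 gives $w(X)\omega^s\ge c\tau$ in both cases. Thus $E(X)\ge cn^{-1/d}\omega^{1-s}$, as claimed. ∎

**Theorem 2.**

*(a) Let $V_0\subset V_1\subset\cdots$ be any stable feature spaces whose dimensions satisfy $n_j\to\infty$ and $n_{j+1}\le Bn_j$. Then, with $c_B>0$ depending also on $B$,*

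$$\limsup_{j\to\infty}n_j^{s/d}E(V_j)\ge c_B(H\log H)^{s-1}.$$

*(b) If the levels $V_j$ of a wavelet system are stable, then for all sufficiently large $n$,*

$$\sup_{f\in\mathcal U}\sigma_n(f)\ge c(H\log H)^{s-1}n^{-s/d}.$$

*(c) If this system also reproduces linear functions on $\mathbb R^d$, and each scaling function has support of diameter at most $\kappa$, then*

$$r\kappa^d\ge c(H\log H)^d.$$

*Proof.* (a) We prove the stronger statement with $w$ in place of $E$. Constants in this part may depend on $B$. By Lemma 5 we may assume that $H$ is large. Suppose that, for a small $a\le1$ and all large $j$,

$$w(V_j)\le a(H\log H)^{s-1}n_j^{-s/d}.$$

Set

$$b=2B^{1/d},\qquad J=\Big\lfloor\frac{\log H}{2s\log b}\Big\rfloor,\qquad \tau=\frac{2C_0\varepsilon}{J}\le\frac{C}{H\log H}.$$

Let $X_0=X_1=V_j$ with $j$ large. Let $X_{k+1}$ be the first space in the sequence with dimension at least $2^d\dim X_k$. Put $\omega_k=\tau(\dim X_k)^{1/d}$. Then $\omega_1\ge5$ and $2\le\omega_{k+1}/\omega_k\le b$, so $(\omega_J/\omega_1)^s\le\sqrt H$. Moreover,

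$$w(X_k)\omega_k^s\le a(H\log H)^{s-1}\tau^s\le Ca\tau.$$

Lemma 5 gives

$$\operatorname{def}(X_k,\omega_k)\le Ca\tau,\qquad \operatorname{spr}(X_0,\omega_J)^2\le C(\tau\sqrt H+\varepsilon)\le CH^{-1/2}.$$

For small $a$ and large $H$, Lemma 4 applies. It contradicts $J\tau=2C_0\varepsilon$.

(b) Let $\Pi_j$ project onto $V_j$. For $\xi\in\mathbb Z^d$,

$$\|(I-\Pi_j)e_\xi\|_2^2=1-\sum_i|\hat\varphi_i(2^{-j}\xi)|^2.$$

Replacing $(j,\xi)$ by $(j+1,2\xi)$ shows that $2^{js}w(V_j)$ is nondecreasing. The proof of (a), with $B=2^d$, therefore gives

$$w(V_j)\ge c(H\log H)^{s-1}n_j^{-s/d}\quad\text{for all large }j. \tag{6}$$

Given a large $n$, take the least $j$ with $n_j\ge4n$. Choose any two index sets admissible in $\sigma_n$, one for $\operatorname{Re}e_\xi$ and one for $\operatorname{Im}e_\xi$. Their union $\Lambda$ has at most $2n/r\le2^{jd}/2$ cubes. It thus contains at most half of each $\mathcal D_i$ with $i\ge j$.

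Translation multiplies $e_\xi$ by a constant of modulus one, so its projections onto the spaces $W_I$ of one level have equal norms. Hence $V_\Lambda$ captures at most half of the squared norm of $(I-\Pi_j)e_\xi$. Consequently

$$\sigma_n(\operatorname{Re}e_\xi)^2+\sigma_n(\operatorname{Im}e_\xi)^2\ge\tfrac12\|(I-\Pi_j)e_\xi\|_2^2.$$

Now apply (6) and $n_j\le2^{d+2}n$.

(c) The shifts of the supports cover $\mathbb R^d$, so $r\kappa^d\ge1$. We may therefore assume that $H$ is large. Choose $j$ with $\kappa2^{-j}\le1/10$, and set

$$X_k=V_{j+k},\qquad \omega_k=\frac{2^{j+k}}{2\kappa},\qquad \tau=\frac1{2\kappa r^{1/d}},\qquad J=\lfloor\tfrac14\log_2H\rfloor.$$

The kernel $K_k$ of $X_k$ vanishes for $|x-y|>1/(2\omega_k)$, and $\int K_k(x,y)(y-x)\,dy=0$ almost everywhere. Thus every defect is zero.

To bound the spread, we use a second-moment identity as in [9]. Let $M_2=\iint K_0(x,z)|z-x|^2$. Insert $K_0(x,z)=\int K_0(x,y)K_0(y,z)\,dy$ and expand $|(z-y)+(y-x)|^2$. The cross term vanishes, so $M_2=2M_2$ and $M_2=0$. Hence

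$$\iint|K_0||x-y|^2=2\iint K_0^-|x-y|^2\le2\varepsilon\kappa^24^{-j}.$$

By Cauchy–Schwarz, $\operatorname{spr}(X_0,\omega_J)^2\le2\cdot4^J\varepsilon\le4H^{-1/2}$. Lemma 4 gives $J\tau\le C_0\varepsilon$, which is the claim. ∎

## 4 Matching Constructions

Fix an integer $m>s$, and let $\mathbb P$ be the polynomials of degree less than $m$. Let $A_k$ denote averaging over the cubes of $\mathcal D_k$, and put $M=2^\ell$. We perturb the tile coding space $\operatorname{ran}A_\ell$ slightly so that it contains $\mathbb P$.

### 4.1 Perturbed Tile Coding

**Lemma 6.** *Let $D$ be a linear operator with $D=DA_\ell$ and $A_\ell D=0$, such that $A_\ell+D$ is the identity on $\mathbb P$. Suppose that, for $p\in\{1,2,\infty\}$,*

$$\|D\|_{p\to p}\le\frac1{5H},\qquad \|Df\|_p\le\frac CM\|\nabla f\|_p.$$

*Then $X=\operatorname{ran}(A_\ell+D)$ has dimension $M^d$. For every finite dyadic partition of $S$, the direct sum of rescaled copies of $X$ over its cubes satisfies the hypothesis of Lemma 1(b). For the partition $\mathcal D_j$, the projection $\Pi_j$ satisfies*

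$$\|f-\Pi_jf\|_p\le CM^{s-1}n_j^{-s/d}\|f\|_{B^s_\infty(L_p)},\qquad n_j=M^d2^{jd},\quad p\in\{2,\infty\}. \tag{7}$$

*Proof.* The dimension follows from $A_\ell(A_\ell+D)=A_\ell$. The orthogonal projection onto $X$ is

$$\Pi=(A_\ell+D)(I+D^*D)^{-1}(A_\ell+D^*).$$

Put $\delta=1/(5H)$. Since $\|D^*\|_{\infty\to\infty}=\|D\|_{1\to1}$,

$$\|\Pi\|_{\infty\to\infty}\le\frac{(1+\delta)^2}{1-\delta^2}\le1+\frac1{2H}.$$

Rescaling and direct sums over disjoint cubes preserve this bound.

The operator $I-A_\ell-D$ annihilates $\mathbb P$. The Poincaré and Bramble–Hilbert inequalities therefore give, for $k=1$ and $k=m$,

$$\|f-\Pi f\|_p\le3\|f-A_\ell f-Df\|_p\le\frac CM\inf_{\pi\in\mathbb P}\|\nabla(f-\pi)\|_p\le\frac CM|f|_{W^k_p}.$$

By scaling, $\|f-\Pi_jf\|_p\le CM^{-1}2^{-jk}|f|_{W^k_p}$. We now use the standard interpolation identity $(W^1_p,W^m_p)_{(s-1)/(m-1),\infty}=B^s_\infty(L_p)$ [15]. It gives the bound $CM^{-1}2^{-js}\|f\|_{B^s_\infty(L_p)}$, which is (7). ∎

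For $M$ above a constant, $\|A_\ell\pi\|_2\ge\frac12\|\pi\|_2$ on $\mathbb P$. Let $\Phi g$ be the unique $\pi\in\mathbb P$ minimizing $\|A_\ell(g-\pi)\|_2$. Then $\Phi$ is linear, $\Phi=\Phi A_\ell$, and $\Phi$ is the identity on $\mathbb P$. Also

$$\|\Phi g\|_2^2\le4\|A_\ell\Phi g\|_2^2=4\langle g,A_\ell\Phi g\rangle\le4\|g\|_1\|\Phi g\|_\infty.$$

All norms on $\mathbb P$ are equivalent, so

$$\|\nabla\Phi g\|_\infty\le C\|g\|_1. \tag{8}$$

*Proof of the upper bound in Theorem 1.* Take $D=(I-A_\ell)\Phi$. It annihilates constants, so (8) gives $\|Df\|_\infty\le CM^{-1}\|f-A_0f\|_1$. Lemma 6 therefore applies with some $M\asymp H$.

If $n\ge M^d$, use (7) with the largest $n_j\le n$. Otherwise use piecewise constants on $\lfloor n^{1/d}\rfloor^d$ equal cubes, which are stable and have error at most $Cn^{-1/d}$. ∎

### 4.2 Stable Multiwavelets

The spaces just constructed need not be nested. To make them refinable, we add the correction one scale at a time. The recursion is modeled on Donoho's average-interpolating refinement [5]. As in Alpert's bases [1], all scaling functions live on a single cube.

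**Theorem 3.** *For every $H\ge2$ there is a wavelet system supported on the unit cube, of multiplicity $r\le C(H\log H)^d$, that reproduces $\mathbb P$. For every finite proper tree $\mathcal T$, the space $V_{\mathcal T}$ satisfies the hypothesis of Lemma 1(b) and is therefore stable. For all $j\ge0$ and $p\in\{2,\infty\}$,*

$$\|f-\Pi_jf\|_p\le C(H\log H)^{s-1}n_j^{-s/d}\|f\|_{B^s_\infty(L_p)},\qquad n_j=\dim V_j.$$

*In particular, all three bounds of Theorem 2 are sharp, with $B=2^d$ in part (a).*

*Proof.* Let $\Phi_k$ apply a rescaled copy of $\Phi$ on each cube of $\mathcal D_k$, and set

$$Q_k=(A_{k+\ell+1}-A_{k+\ell})\Phi_k.$$

Since $Q_kA_k=0$, applying (8) on each cube gives

$$\|Q_kg\|_p\le\frac{C_1}M\|g-A_kg\|_p,\qquad1\le p\le\infty. \tag{9}$$

For $g\in\operatorname{ran}A_\ell$, define

$$g_0=g,\qquad g_{k+1}=g_k+Q_kg_k.$$

*Convergence.* The operator $I-A_k$ annihilates $Q_ig_i$ if $i<k-\ell$ and fixes it otherwise. With $b_k=\|Q_kg_k\|_p$, inequality (9) yields

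$$b_k\le\frac{C_1}M\Big(\|g-A_kg\|_p+\sum_{i=\max\{0,k-\ell\}}^{k-1}b_i\Big).$$

Assume $C_1\ell/M\le1/2$ and sum over $k\le N$. Each $b_i$ occurs at most $\ell$ times on the right, and $g=A_kg$ for $k\ge\ell$. Absorbing these terms and letting $N\to\infty$ gives

$$\sum_{k\ge0}b_k\le\frac{2C_1}M\sum_{k<\ell}\|g-A_kg\|_p. \tag{10}$$

In particular, $g_k$ converges uniformly to a limit $Ug$ that depends linearly on $g$.

*Stability and accuracy.* Put $D=(U-I)A_\ell$. Then $D=DA_\ell$ and $A_\ell D=0$. If $g=A_\ell\pi$ with $\pi\in\mathbb P$, induction gives $g_k=A_{k+\ell}\pi$, so $(A_\ell+D)\pi=\pi$.

By (10), $\|D\|_{p\to p}\le4C_1\ell/M$. For $g=A_\ell f$ and $k<\ell$, we also have

$$\|g-A_kg\|_p\le\|f-A_kf\|_p\le C2^{-k}\|\nabla f\|_p.$$

Thus (10) gives $\|Df\|_p\le CM^{-1}\|\nabla f\|_p$, without the factor $\ell$. Choose $M\asymp H\log H$ large enough that $4C_1\ell/M\le1/(5H)$. Lemma 6 then applies to $X=\operatorname{ran}U$.

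*Refinability.* From $g_1$ onward, the recursion acts separately on each child of $S$. After rescaling that child to $S$, it is the original recursion, started from an element of $\operatorname{ran}A_\ell$. Hence the restriction of $Ug$ to each child is a rescaled element of $X$.

An orthonormal basis of $X$, extended by zero, is therefore a refinable vector of length $r=M^d$. Define $W_I$ as the orthogonal complement of the copy of $X$ on $I$ in the sum of the copies on its children. Then $V_{\mathcal T}$ is the direct sum of copies of $X$ over the outer leaves of $\mathcal T$. Lemma 6 gives all the assertions. ∎

These bounds also determine the error of the function that TD learns.

**Corollary 1.** *For a wavelet system with stable levels, let $\mathcal E_j$ be the supremum of $\|V-V_{V_j}\|_2$ over all $(P,R)$ with $\|V\|_{B^s_\infty(L_\infty)}\le1$ and $V$ continuous. For all large $j$,*

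$$\mathcal E_j\ge cH^s(\log H)^{s-1}n_j^{-s/d}.$$

*The system of Theorem 3 satisfies the reverse inequality, up to a constant, for every $j$.*

*Proof.* The upper bound follows from Theorem 3 and Lemma 1(b).

By (6), there are a normalized sine or cosine wave $V$ and a point $x_0$ with $|(V-\Pi_jV)(x_0)|\ge c(H\log H)^{s-1}n_j^{-s/d}$. Let every state jump to $x_0$, and take $R=V-\gamma V(x_0)$. By (2), the error $u$ satisfies $u=V-\Pi_jV+\beta u(x_0)$. Evaluating at $x_0$ and then integrating gives $\int u=(H-1)(V-\Pi_jV)(x_0)$. ∎

## 5 Discussion

**Relation to ATC and GMSA.** Once stability is required, the choice of basis matters. By Theorem 1, no stable space of dimension $O(H^d)$ improves on the worst-case error of tile coding by more than a constant. By Theorem 2(c), a Daubechies system with $N\ge2$ vanishing moments has unstable levels once $H\log H>CN$.

Theorem 3 recovers the exponent $s/d$ of [12] with the best possible dependence on the horizon. For $\lambda=0$, it also makes fitted value iteration converge on every tree, since the Bellman optimality operator is a $\gamma$-contraction in the maximum norm.

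**Lebesgue constants.** The proof of Theorem 2(c) uses only (1), so it is also a statement about wavelets. If an orthonormal system reproduces linear functions and $\nu=\kappa r^{1/d}\ge2$, its Lebesgue constant is at least $1+c(\log\nu)/\nu$. The construction in Section 4.2 attains this order.

**Scope.** Termination is not needed for the results on wavelet systems. At fine levels, choose $x_1$ so that $K_{x_0}$ and $K_{x_1}$ have disjoint supports. Replacing termination by a jump to $x_1$ leaves the eigenvalue in Lemma 1(a) unchanged, and our proofs use stability only at fine levels.

The lower bounds concern uniform sampling and features that must work in every environment. They do not apply to on-policy TD, which is stable for arbitrary linear features [17], or to features designed for a known transition kernel [7]. We analyze mean dynamics and make no claim about sample complexity.

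## 6 Conclusion

Multiscale TD learning can be stable in every environment and have any prescribed order of accuracy. Stability multiplies the optimal error $n^{-s/d}$ by $H^{s-1}$, and nesting the spaces dyadically multiplies it by a further $(\log H)^{s-1}$. Adaptive selection of wavelets removes neither factor, and the multiwavelets of Theorem 3 attain the resulting bound.
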